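# Exact tensor completion using t-SVD at a rate independent of the tube length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the completion of an $n\times n\times n_3$ tensor of tubal rank $r$ by tensor nuclear norm minimization, under the standard tensor incoherence condition of Zhang and Aeron with parameter $\mu_0$. In the known guarantees the fraction of observed entries grows with $\log n_3$, so they say nothing about very long tubes. We ask whether this growth is necessary, and show that it is not. We construct a random mask, independent of the tensor and built in part from arithmetic progressions, which observes a fraction $O(\mu_0 r\log n/n)$ of the entries and gives exact recovery with high probability for every $n_3$. For $8\le\mu_0\le\sqrt n$, no mask allows this program a smaller order. The use of the cyclic structure is essential. Every design that ignores the order of the frontal slices, including random entry and random tubal sampling, must pay the logarithm when $n_3$ is a power of two. Over certain non-abelian group rings every design must pay it.

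## 1 Introduction

Long recordings from a fixed array of sensors or pixels form tensors whose third dimension is much larger than the other two. The t-SVD [2] treats such a tensor as a matrix of tubes, multiplied by circular convolution. Zhang and Aeron [1] showed that an incoherent tensor of low tubal rank can be completed by minimizing the tensor nuclear norm (TNN).

Their incoherence condition bounds only an average over the Fourier slices, so each individual slice may be a single spike. They treat two sampling models, random entries and random tubes. Write $\theta=\mu_0r/n$. The first model asks for a sampling rate of order at least $\theta\log(nn_3)$. The second needs every Fourier slice to be incoherent, and its failure bound carries a factor $n_3$. If $n$, $r$ and $\mu_0$ are fixed and the recording grows, both guarantees become empty.

In this paper we keep their program and their hypothesis, and ask: *what is the smallest sampling rate over all non-adaptive random masks, and must it grow with the tube length?* The answer is $\Theta(\min\{1,\theta\log n\})$, the rate for one matrix.

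The proof locates the source of the factor $\log n_3$. An approximate dual certificate can be built from independent entries without it. The factor is needed only because independent sampling leaves a few tangent directions unobserved. Sampling along progressions confines this defect to a small set of frequencies, and a sparse set of whole frontal slices then removes it.

### 1.1 Related Work

Table 1 collects the closest guarantees.

**Table 1.** Sufficient sampling rates for TNN minimization, with $\theta=\mu_0r/n$.

| Source | Sampling method | Order of the rate | Incoherence |
|---|---|---|---|
| [1] | random entries | $\theta\log(nn_3)$, as stated | averaged |
| [1] | random tubes | $\theta\log^2n$, failure probability $O(n_3n^{-c})$ | every slice |
| [3], [4] | random entries | $\theta\log^2(nn_3)$ | averaged |
| [9], [10] | random entries, $n_3=1$ | $\theta\log n$ | matrix |
| This paper | progressions, any $n_3$ | $\theta\log n$ | averaged |

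#### 1.1.1 Tensor Completion Based on t-SVD

The proof in [1] divides the sample into logarithmically many batches, which costs the second logarithm that appears in [3], [4]. Song, Ng and Zhang [5] replace the tubal rank by the average multi-rank and retain $\log(nn_3)$. Cross-concentrated sampling [6] draws independent entries inside random horizontal and lateral slices. All these designs are invariant under permutations of the frontal slices. Theorem 3.3 shows that no sharper analysis can free them of $n_3$.

#### 1.1.2 Matrix Completion

The golfing scheme is due to Gross [7], and the use of row and column norms in it to Chen [8]. The single logarithm for matrices was proved recently by Hariri [9] using trace moments, and by Yan et al. [10] using U-statistics. We obtain it from a golfing scheme with clipped steps, whose estimates do not involve $n_3$.

Lower bounds from block matrices go back to Candès and Tao [11]. With arbitrary masks *and arbitrary decoders*, the matrix rate for $r\ge2$ is $\theta\log r$ [12]. Our lower bounds concern the convex program.

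#### 1.1.3 Structured Fourier Sampling

We borrow random dilation, filtering and repeated isolation of frequencies from sparse FFT algorithms [14], [15]. Sets like our Bohr sets were used for sampling by Matei and Meyer [16]. Theorem 3.3 adapts the Dirac comb argument of [13]. Lemma C.2 follows the truncation method of de Leeuw, Kahane and Katznelson [17], and Theorem 3.4 uses quasirandomness in the sense of Gowers [18].

### 1.2 Organization of the paper

Section 2 fixes notation, and Section 3 states the results. Section 4 derives the recovery theorem from two conditions, which are established in the appendices. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Notations and preliminaries

Tensors are real and of size $n_1\times n_2\times n_3$. Put $n=\max\{n_1,n_2\}$ and $N=n_3$. The frontal slices, or *frames*, are $\mathcal X^{(t)}$ for $t\in\mathbb Z_N$. Tubes are indexed by $\tau=(i,j)$ and entries by $a=(i,j,t)$, with unit tensors $\mathbf e_a$. We write $\omega(x)=e^{2\pi\mathrm ix}$, $|x|_{\mathbb T}$ for the distance to the nearest integer, and $\operatorname{avg}_k$ for the mean over $\mathbb Z_N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

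**Definition 2.1 (Tensor norms).** The Fourier slices of $\mathcal X$ are $\widehat X_k=\sum_t\omega(-kt/N)\mathcal X^{(t)}$, and the tubal rank is their largest rank. Set
$$\|\mathcal X\|_{TNN}=\operatorname{avg}_k\|\widehat X_k\|_*,\qquad \|\mathcal X\|=\max_k\|\widehat X_k\|,$$
$$\|\mathcal X\|_{(1)}=\operatorname{avg}_k\|\widehat X_k\|_F,\qquad \|\mathcal X\|_{(\infty)}=\max_k\|\widehat X_k\|_F.$$

This TNN is that of [1] divided by $N$. Each line is a dual pair for the entrywise inner product. Also $\|\mathcal X\|_F^2=\operatorname{avg}_k\|\widehat X_k\|_F^2$ and $\|\mathcal X\|_{(1)}\le\|\mathcal X\|_{TNN}\le\sqrt n\|\mathcal X\|_{(1)}$.

**Definition 2.2 (Incoherence).** Let $\widehat M_k=U_k\Sigma_kV_k^*$ be compact SVDs. The tensor $\mathcal M$ is *$\theta$-incoherent* if for all $i,j$,
$$\operatorname{avg}_k\|U_k^*e_i\|^2\le\theta,\qquad \operatorname{avg}_k\|V_k^*e_j\|^2\le\theta .$$

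The *standard condition* of [1] asks that the reduced t-SVD $\mathcal M=\mathcal U*\mathcal S*\mathcal V^\top$ satisfy
$$\|\mathcal U(i,:,:)\|_F^2\le\mu_0r/n_1,\qquad \|\mathcal V(j,:,:)\|_F^2\le\mu_0r/n_2. \tag{1}$$
By Parseval it implies $\theta$-incoherence with $\theta=\min\{1,\mu_0r/\min(n_1,n_2)\}\ge1/n$.

**Definition 2.3 (Tangent space).** Let $P_k^\perp X=(I-U_kU_k^*)X(I-V_kV_k^*)$ and $P_k=I-P_k^\perp$. Acting on each Fourier slice, these define orthogonal projections $P^\perp$ and $P$ on real tensors. Let $\mathcal E$ be the tensor with $\widehat E_k=U_kV_k^*$.

The numbers $w_k(\tau)=\|P_k(e_ie_j^\top)\|_F^2\in[0,1]$ are at most $\|U_k^*e_i\|^2+\|V_k^*e_j\|^2$. Hence
$$\|P\mathbf e_a\|_F^2=\operatorname{avg}_kw_k(\tau)\le2\theta. \tag{2}$$

**Fact 2.1** ([20], applied to each slice). The one-sided derivative of the TNN at $\mathcal M$ in the direction $\mathcal Z$ is $\langle\mathcal E,\mathcal Z\rangle+\|P^\perp\mathcal Z\|_{TNN}$.

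**Definition 2.4 (Bohr set).** For $R\ge1$, $\chi\in\mathbb Z_N$ and $\phi\in\mathbb T=\mathbb R/\mathbb Z$, let
$$B_R(\chi,\phi)=\{t\in\mathbb Z_N:|\chi t/N-\phi|_{\mathbb T}<1/(2R)\}.$$

For uniform $\phi$, each $t$ belongs to this set with probability $1/R$. If $\chi$ is a unit, the set is an arithmetic progression modulo $N$ with about $N/R$ terms.

**Smoothing.** Fix a smooth even function $f$ supported in $[-1/8,1/8]$, with $0\le f\le f(0)=1$ and $\hat f\ge0$. A normalized self-convolution of a nonnegative even bump will do. Put $\kappa=\hat f(0)$. Then $\hat f\ge\kappa/2$ on $[-1,1]$, and $\hat f$ decays faster than any power. On $\mathbb T$ define
$$f_R(x)=f(R|x|_{\mathbb T})=\sum_{h\in\mathbb Z}c_h\omega(hx),\qquad c_h=\hat f(h/R)/R .$$
Thus $c_h=c_{-h}\ge0$ and $\sum_hc_h=1$. For a tensor $\mathcal Z$ and $k,\chi\in\mathbb Z_N$, consider the matrix function
$$g(x)=\sum_t\omega(-kt/N)f_R(x-\chi t/N)\,\mathcal Z^{(t)}=\sum_hc_h\widehat Z_{k+h\chi}\,\omega(hx). \tag{3}$$
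The first expression gives the following.

**Fact 2.2.** If tube $\tau$ of $\mathcal Z$ vanishes on $B_R(\chi,\phi)$, then the entry $g_\tau(x)$ vanishes for $|x-\phi|_{\mathbb T}\le1/(8R)$.

## 3 Main Result

A *design* is a random set $\Omega$ of entries whose law does not depend on $\mathcal M$. Its *rate* is $p=\mathbb E|\Omega|/(n_1n_2N)$. We study the program of [1],
$$\min_{\mathcal X}\|\mathcal X\|_{TNN}\quad\text{subject to}\quad\mathcal X_a=\mathcal M_a,\ a\in\Omega. \tag{4}$$

### 3.1 Tensor Completion with Progression Sampling

**Definition 3.1 (Progression sampling).** Given $\theta\in(0,1]$ and $\delta\in(0,1/2]$, set
$$\rho=\frac{2n}{\theta\delta},\qquad K=\lceil\rho^{C_1}\rceil,\qquad L=K^4,\qquad m=\lceil C_2\theta L\log L\rceil .$$
Here $C_1$, $C_2$ and the number $C_3$ below are large absolute integers, with $C_1$ chosen last. The mask is the union of three independent sets.

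1. $\Omega_1$ contains each entry independently with probability $\min\{1,C_2\theta\log L\}$.
2. Draw one uniform unit $\chi$ of $\mathbb Z_N$. In each tube, $\Omega_2$ contains $m$ progressions $B_L(\chi,\phi)$. All the $\phi$ are independent and uniform.
3. For $1\le\ell\le\ell_*=\lceil\log_2\log_2(4N)\rceil$, draw $m_\ell=C_3^\ell$ Bohr sets with parameter $R_\ell=(2C_3)^\ell/\theta$. Each has its own independent uniform pair in $\mathbb Z_N\times\mathbb T$. The set $\Omega_3$ consists of the whole frames indexed by these sets.

**Theorem 3.1.** *For every $n_3$, progression sampling has rate at most $C\theta\log\rho$. Each $\theta$-incoherent tensor $\mathcal M$ is the unique minimizer of (4) with probability at least $1-\delta$. In particular, under the standard condition (1), recovery holds with*
$$p\le C\,\frac{\mu_0r\log(2n/\delta)}{\min\{n_1,n_2\}}.$$

**Remark 3.1 (Stability).** On the same event, suppose the data come from $\mathcal M+\mathcal M'$, with $\mathcal M'$ arbitrary. Then every minimizer satisfies $\|\mathcal X-\mathcal M-\mathcal M'\|_{TNN}\le\rho^C\|\mathcal M'\|_{TNN}$. This constant is also independent of $n_3$.

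### 3.2 Limits of Other Sampling Designs

For the lower bounds let $n_1=n_2=n$, $8\le\mu_0\le n/r$ and $\theta=\mu_0r/n$. Call a design *valid* if every tensor of tubal rank $r$ satisfying (1) is the unique minimizer of (4) with probability at least $1/2$.

**Theorem 3.2.** *If $n/\mu_0\ge C$, then for every $n_3$ each valid design has $p\ge c\min\{1,\theta\log(n/\mu_0)\}$.*

Together with Theorem 3.1, this shows that the optimal rate is $\Theta(\min\{1,\theta\log n\})$ for large $n$ and $\mu_0\le\sqrt n$, uniformly in $n_3$.

**Theorem 3.3.** *Let $n_3>6/\theta$ be a power of two. A valid design whose law is invariant under all permutations of the frames has*
$$p\ge\tfrac1{16}\min\{1,\theta\log(\theta n_3/6)\}.$$

This covers random entries, random tubes, random frames, and their independent unions and mixtures. For long tubes they need $p\ge1/16$, however small $\theta\log n$ is.

### 3.3 Tensor Completion over Group Rings

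Zhang and Aeron remark that their results extend to the group-ring construction of [19]. For a finite group $G$, tubes become functions on $G$, multiplied by group convolution $\star$, and transposition also inverts the group variable. The TNN is $|G|^{-1}$ times the nuclear norm of the matrix with entries $\mathcal X(i,j,xy^{-1})$, with rows $(i,x)$ and columns $(j,y)$. Fact 2.1 holds in this representation. Validity now refers to the tensors $\mathcal U*\mathcal S*\mathcal V^\top$ satisfying (1), where $\mathcal U^\top*\mathcal U=\mathcal V^\top*\mathcal V=\mathcal I_r$.

Theorem 3.1 has no such extension to all finite groups.

**Theorem 3.4.** *Let $s$ be the least positive integer with $2^s\ge1/\theta$, let $q\ge(2/\theta)^8$ be a power of two, and let $G=\mathrm{SL}_2(\mathbb F_q)^s$. Every valid design over $G$ has*
$$p\ge\tfrac1{128}\min\{1,\theta\log q\}.$$

For fixed $n,r,\mu_0$, the quantity $\log q$ is of the order of $\log|G|$.

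## 4 Proof of the main results

Theorem 3.1 rests on the following proposition.

**Proposition 4.1.** *If $\mathcal M$ is $\theta$-incoherent, each of the following conditions holds with probability at least $1-\delta/2$.*

1. *Every $\mathcal Z$ vanishing on $\Omega_2\cup\Omega_3$ satisfies $\|\mathcal Z\|_{(1)}\le L^2\|P^\perp\mathcal Z\|_{(1)}$.*
2. *There is a tensor $\mathcal Y=\mathcal E+\mathcal W+\mathcal F$ supported on $\Omega_1$, with $P\mathcal W=0$, $\|\mathcal W\|\le1/2$ and $\|\mathcal F\|_{(\infty)}\le1/(4L^2)$.*

The role of $\Omega_3$ is expressed by the next lemma.

**Lemma 4.1.** *Fix $S\subset\mathbb Z_N$ with $|S|\le c\theta^4\delta N$. With probability at least $1-\delta/4$, every $\mathcal Z$ vanishing on $\Omega_3$ satisfies*
$$\sum_{k\in S}\|\widehat Z_k\|_F\le\frac14\sum_k\|\widehat Z_k\|_F .$$

Both are proved in the appendices. There the following fact takes the place of a union bound over frequencies.

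**Fact 4.1.** Let $\varepsilon_\ell\ge0$ be an adapted sequence with $\mathbb E[\varepsilon_{\ell+1}\mid\text{past}]\le\alpha\beta^\ell\varepsilon_\ell^2$, where $\alpha,\beta\ge1$. If $\varepsilon_1\le\delta/(32\alpha\beta^2)$, then with probability at least $1-\delta/4$ we have $\varepsilon_\ell\le2^{-2^{\ell-1}}$ for all $\ell$.

Indeed, by Markov's inequality, with this probability $\varepsilon_{\ell+1}\le(4\alpha/\delta)(2\beta)^\ell\varepsilon_\ell^2$ for all $\ell\ge1$. Then $u_\ell=(4\alpha/\delta)(2\beta)^{\ell+1}\varepsilon_\ell$ satisfies $u_{\ell+1}\le u_\ell^2$ and $u_1\le1/2$.

**Proof of Theorem 3.1.** The rate is at most
$$C_2\theta\log L+\frac mL+\sum_\ell\frac{m_\ell}{R_\ell}\le C\theta\log\rho .$$
Assume both conditions of Proposition 4.1, and let $\mathcal Z$ vanish on $\Omega$. Since $\langle\mathcal Y,\mathcal Z\rangle=0$,
$$|\langle\mathcal E,\mathcal Z\rangle|\le\tfrac12\|P^\perp\mathcal Z\|_{TNN}+\frac{\|\mathcal Z\|_{(1)}}{4L^2}\le\tfrac34\|P^\perp\mathcal Z\|_{TNN}.$$
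Convexity and Fact 2.1 give
$$\|\mathcal M+\mathcal Z\|_{TNN}-\|\mathcal M\|_{TNN}\ge\tfrac14\|P^\perp\mathcal Z\|_{TNN}\ge\frac{\|\mathcal Z\|_{TNN}}{4L^2\sqrt n}. \tag{5}$$
So $\mathcal M$ is the unique minimizer. For Remark 3.1 take $\mathcal Z=\mathcal X-\mathcal M-\mathcal M'$. The left side of (5) is then at most $2\|\mathcal M'\|_{TNN}$. ∎

## 5 Hard instances

Put $b=\lceil1/\theta\rceil\le2/\theta$. Since $\mu_0\ge8$, we have $4rb\le n$.

### 5.1 Proof of Theorem 3.2

Choose a frame with at most $pn^2$ expected observations. A tensor supported on this frame has TNN equal to the nuclear norm of the frame. It therefore suffices to find a random matrix $A$ of rank $r$, with leverage scores at most $\theta$, which is recovered from this frame with probability below $1/2$.

Choose uniformly disjoint sets $I_1,\dots,I_r$ of $b$ rows and disjoint sets $J_1,\dots,J_r$ of $4b$ columns. Keep each column independently with probability $1/2$. Let $J'_\ell$ be the kept part of $J_\ell$ if this has at least $b$ elements, and $J_\ell$ otherwise. Set $A=\sum_\ell1_{I_\ell}1_{J'_\ell}^\top$. Its leverage scores are at most $1/b$.

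Suppose the observations in $I\times J'_\ell$, for some $I\subset I_\ell$, lie in a set $J\subset J'_\ell$ of fewer than $|I|$ columns. Then $-1_I1_{J'_\ell\setminus J}^\top$ is a feasible direction. With $x=|I|/b$ and $y=1-|J|/|J'_\ell|$, the derivative in Fact 2.1 is
$$\sqrt{b|J'_\ell|}\left(-xy+\sqrt{xy(1-x)(1-y)}\right).$$
This is negative because $x+y>1$, so recovery fails.

We may assume $p\le1/80$. Put $d=80pb\le b$. Each block $I_\ell\times J_\ell$ has at most $db/20$ expected observations. Suppose that $d\le0.1\log_2\max\{r,b\}$, and note that $\max\{r,b\}\ge\sqrt{n/\mu_0}$ is large.

*Case $r\ge b$.* With probability at least $0.9$ the blocks contain at most $rdb/2$ observations in total. Then at least $r/2$ blocks have a row with at most $d$ observations. Independently for each such block, with probability at least $2^{-d-1}$ the observed columns of this row are all dropped and at least $b$ others are kept. This is a failure with $|I|=1$. The success probability is thus at most $0.1+\exp(-r^{0.9}/4)<1/2$.

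*Case $b>r$.* With probability at least $0.9$ the first block has at most $db/2$ observations. Condition on the mask and the blocks. Call a column heavy if it has more than $\sqrt b$ observations in the block. There are at most $d\sqrt b/2$ heavy columns. Let $I$ be the set of rows of the block with no observation in a kept column that is not heavy.

At least $b/2$ rows have at most $d$ observations, so $\mathbb E|I|\ge b^{0.9}/2$. By the Efron–Stein inequality, $\operatorname{Var}|I|$ is at most the sum of the squared observation counts of the columns that are not heavy, hence at most $db^{3/2}/2$. With probability tending to one as $b$ grows, $|I|>d\sqrt b/2$ and at least $b$ columns are kept. Again the success probability is below $1/2$.

Hence $d>0.05\log_2(n/\mu_0)$, and $p\ge\theta d/160$ finishes the proof. ∎

### 5.2 Proof of Theorem 3.3

The following lemma holds for any finite group $G$.

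**Lemma 5.1.** *Let $H\le G$ have order at least $1/\theta$ and index greater than $2$, and fix a tube $(i,j)$. There is a tensor of tubal rank $r$ satisfying (1) that minimizes (4) only if this tube has an observation in every coset $xH$.*

*Proof.* Let $\iota$ be the identity tube, $\eta=1_H/|H|$, and $\sigma=\eta-2\cdot1_G/|G|$. These tubes are symmetric, $\eta\star\eta=\sigma\star\sigma=\eta$, and $\eta\star\sigma=\sigma\star\eta=\sigma$.

Let $u_1,\dots,u_r$ be normalized indicators of disjoint $b$-sets avoiding $i$. Choose $v_1,\dots,v_r$ likewise, avoiding $j$. For $\ell<r$, give $\mathcal U$ and $\mathcal V$ the columns $u_\ell\otimes\iota$ and $v_\ell\otimes\iota$. Their last columns are
$$u_r\otimes(\iota-\eta)+e_i\otimes\eta,\qquad v_r\otimes(\iota-\eta)+e_j\otimes\sigma .$$
Then $\mathcal U^\top*\mathcal U=\mathcal V^\top*\mathcal V=\mathcal I_r$, and (1) holds because $\|\eta\|_2^2=\|\sigma\|_2^2=1/|H|$. Let $\mathcal M=\mathcal E=\mathcal U*\mathcal V^\top$. Its tube $(i,j)$ is $\sigma$.

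Let $\mathcal Z$ have the single nonzero tube $1_{xH}$ at $(i,j)$. Then $\mathcal Z=\mathcal B*\mathcal V^\top$, where $\mathcal B$ has the single nonzero tube $1_{xH}\star\sigma$ at $(i,r)$. So $P^\perp\mathcal Z=0$, while
$$\langle\mathcal E,\mathcal Z\rangle=1_{x\in H}-2|H|/|G|\ne0 .$$
If $xH$ is unobserved, one of $\pm\mathcal Z$ is a feasible descent direction. ∎

To prove the theorem, take $H\le\mathbb Z_N$ of order $\nu\in[1/\theta,2/\theta)$ and assume $p\le1/8$. Some tube has at most $pN$ expected observations, and so at most $4pN$ with probability at least $3/4$. Given their number, these observations form a uniform subset.

By validity and Lemma 5.1, a uniform set of size $\lfloor4pN\rfloor$ meets all cosets with probability at least $1/4$. A Bernoulli$(4p)$ set has at least this size with probability at least $1/2$. Therefore
$$\tfrac18\le\big(1-(1-4p)^\nu\big)^{N/\nu}\le\exp\big(-(N/\nu)e^{-8p\nu}\big).$$
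This gives $p\ge\log(N/(3\nu))/(8\nu)$, which implies the claim. ∎

### 5.3 Proof of Theorem 3.4

The involutions of $\Gamma=\mathrm{SL}_2(\mathbb F_q)$ form one conjugacy class. Every nontrivial irreducible character has degree at least $q-1$ and takes a value in $\{0,\pm1\}$ on this class [22, §38].

Let $\pi$ be a unitary representation without fixed vectors, and let $\|v\|\le1$. Decomposing $v$ into irreducible components, Schur orthogonality and the triangle inequality bound the mean of $|\langle\pi(x)v,v\rangle|^2$ over $\Gamma$ by $1/(q-1)$. This function is a matrix coefficient of $\pi\otimes\bar\pi$. In any unitary representation, the average over involutions differs from the average over $\Gamma$ by an operator of norm at most $1/(q-1)$, by the character bounds. So for a uniform involution $y$,
$$\mathbb E|\langle\pi(y)v,v\rangle|^2\le2/(q-1). \tag{6}$$

Let $A\subset G$ have density $\alpha$, and let one factor $\Gamma$ act on $L^2(G)$ by right translation, with $G$ carrying the uniform probability measure. The invariant component of $1_A$ has squared norm at least $\alpha^2$. Apply (6) to the other component. Except with probability $3q^{-1/2}$, the set $A\cap Ay$ has density at least $\alpha^2-q^{-1/4}$.

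Assume $p\le1/8$. Let $A_0$ be the unobserved part of a tube with at most $p|G|$ expected observations. With probability at least $3/4$ its density is at least $1-4p\ge e^{-8p}$. Draw an independent uniform involution $y_\ell$ in each of the $s$ factors, and put $A_\ell=A_{\ell-1}\cap A_{\ell-1}y_\ell$. By induction, with probability at least $3/4-3sq^{-1/2}>1/2$, the density of $A_s$ is at least
$$e^{-8p2^s}-2^sq^{-1/4}\ge e^{-8p2^s}-q^{-1/8}.$$

The $y_\ell$ generate a subgroup $H$ of order $2^s$, and $xH\subset A_0$ for every $x\in A_s$. If the last bound were positive, some fixed $H$ would contradict validity by Lemma 5.1. Hence $p\ge\log q/(64\cdot2^s)\ge\theta\log q/128$. ∎

## 6 Conclusion

Under the averaged incoherence condition, TNN minimization can complete a tensor of any tube length at the sampling rate of one matrix, and this rate is optimal for the program. The logarithm of the tube length is a cost of ignoring the cyclic order of the frames. For some non-abelian groups it cannot be avoided.

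Our constants are large, and the gain over $\log(nn_3)$ is unbounded only when $n_3$ is superpolynomial in $n$. We make no claim about performance at moderate sizes. It remains open whether Theorem 3.1 holds with one constant for all finite abelian groups.

## Appendix A: Proof of Proposition 4.1 Condition 1

We use the following inequality [21, Corollary 5.2 and Remark 5.3].

**Theorem A.1 (Matrix Chernoff).** *Consider independent positive semidefinite operators of norm at most $B$ on a space of dimension $d$, whose sum has mean $\mu I$. The sum is at least $(\mu/2)I$ except with probability $d\,e^{-\mu/(8B)}$.*

We will apply it to windows of frequencies whose length does not depend on $N$. Throughout this appendix $R=L$.

**Step 1: random dilation.** For $t\ne0$ in $\mathbb Z_N$ we claim that
$$\mathbb P\big(|\chi t/N|_{\mathbb T}\le1/L\big)\le CL^{-1/2}. \tag{7}$$
If $t$ has order $d$, then $\chi t/N$ is uniform on the $\varphi(d)$ reduced fractions with denominator $d$. The probability is zero if $d<L$. Otherwise inclusion–exclusion bounds it by $2/L+2^{\nu+1}/\varphi(d)$, where $\nu$ is the number of primes dividing $d$. Now
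$$\frac{2^\nu\sqrt d}{\varphi(d)}\le\prod_{\text{primes }q\mid d}\frac{2\sqrt q}{q-1}\le C,$$
since the factors with $q\ge7$ are below one. This proves (7).

**Step 2: local incoherence.** Fix a tube and write $w_k=\sum_ta_t\omega(tk/N)$. By (2), $a_0\le2\theta$ and $\sum_t|a_t|^2\le2\theta$. The local average of $w$ is
$$\bar w_k=\sum_hc_hw_{k+h\chi}=\sum_ta_tf_L(\chi t/N)\,\omega(tk/N).$$
By Parseval and (7), $\mathbb E\operatorname{avg}_k|\bar w_k-a_0|^2\le C\theta/K^2$. So the expected fraction of $k$ with $\bar w_k>3\theta$ is at most $C/(\theta K^2)$.

Call $k$ *regular* if $\bar w_{k+jL\chi}(\tau)\le3\theta$ for all tubes $\tau$ and all integers $|j|\le K$. The expected fraction of irregular $k$ is at most $Cn^2/(\theta K)$.

Let $J=\{h\in\mathbb Z:|h|\le KL\}$. For regular $k$ and $|j|\le K$, the lower bound on $\hat f$ gives $\sum_{|h-jL|\le L}w_{k+h\chi}(\tau)\le6\theta L/\kappa$. These intervals cover $J$. Summing over them and using the decay of $\hat f$, we obtain
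$$\sum_{h'\in J}c_{h-h'}\,w_{k+h'\chi}(\tau)\le C\theta\qquad(h\in J). \tag{8}$$

**Step 3: one window.** Condition on $\chi$ and fix a regular $k$. Consider the matrix polynomials $u(x)=\sum_{h\in J}u_h\omega(hx)$ with $u_h$ in the range of $P_{k+h\chi}$, normed by $\|u\|^2=\sum_h\|u_h\|_F^2$. This space has dimension at most $n^2L^2$. To each progression of $\Omega_2$ attach the form
$$Q_{\tau,\phi}(u)=\int_{\mathbb T}f_L(x-\phi)\,|u_\tau(x)|^2\,dx .$$
We have $|(u_h)_\tau|^2\le w_{k+h\chi}(\tau)\|u_h\|_F^2$. The arithmetic–geometric mean inequality and (8) give
$$Q_{\tau,\phi}(u)\le\sum_{h,h'\in J}c_{h-h'}|(u_h)_\tau||(u_{h'})_\tau|\le\sum_{h,h'\in J}c_{h-h'}w_{k+h'\chi}(\tau)\|u_h\|_F^2\le C\theta\|u\|^2.$$
The sum $Q$ of these independent forms has mean $(m\kappa/L)\|u\|^2$. For $C_2$ large, Theorem A.1 shows that, except with probability $n^2/L$,
$$Q(u)\ge\frac{m\kappa}{2L}\|u\|^2\quad\text{for all such }u. \tag{9}$$
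Let $S$ be the set of $k$ that are irregular or violate (9). Then $\mathbb E|S|/N\le Cn^2/(\theta K)$.

**Step 4: summing over windows.** Let $\mathcal Z$ vanish on $\Omega_2$, and let $k\notin S$. Split the function (3) as $g=u+v$, where $u_h=c_hP_{k+h\chi}\widehat Z_{k+h\chi}$ for $h\in J$.

By Fact 2.2, $u_\tau=-v_\tau$ on the support of every weight attached to tube $\tau$. Hence $Q(u)=Q(v)\le m\|v\|^2$. Also $\|u\|\ge(\kappa/L)\|P_k\widehat Z_k\|_F$. From (9),
$$\|P_k\widehat Z_k\|_F\le CL^{3/2}\Big(\sum_{h\in J}c_h\|P^\perp_{k+h\chi}\widehat Z_{k+h\chi}\|_F+\sum_{h\notin J}c_h\|\widehat Z_{k+h\chi}\|_F\Big).$$
The decay of $\hat f$ gives $\sum_{h\notin J}c_h\le CK^{-8}=CL^{-2}$. Adding $\|P_k^\perp\widehat Z_k\|_F$ and summing over $k\notin S$,
$$\frac1N\sum_{k\notin S}\|\widehat Z_k\|_F\le CL^{3/2}\|P^\perp\mathcal Z\|_{(1)}+CL^{-1/2}\|\mathcal Z\|_{(1)}. \tag{10}$$

For $C_1$ large, Markov's inequality gives $|S|\le c\theta^4\delta N$ except with probability $\delta/4$. The set $S$ is independent of $\Omega_3$, so Lemma 4.1 applies. If $\mathcal Z$ also vanishes on $\Omega_3$, adding its conclusion to (10) gives
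$$\|\mathcal Z\|_{(1)}\le CL^{3/2}\|P^\perp\mathcal Z\|_{(1)}+\big(\tfrac14+CL^{-1/2}\big)\|\mathcal Z\|_{(1)}.$$
This implies Condition 1 when $C_1$ is large. ∎

## Appendix B: Proof of Lemma 4.1

Write $z_k=\|\widehat Z_k\|_F$ and $z(A)=\sum_{k\in A}z_k$. Starting from $S_1=S$, we construct sets $S_\ell$ of density $\varepsilon_\ell$ which do not depend on $\mathcal Z$.

Consider one Bohr set $B_R(\chi,\phi)$ of round $\ell$, where $R=R_\ell$. Fact 2.2 gives $g(\phi)=0$ in (3), so for every $k$,
$$z_k\le\sum_{h\ne0}(c_h/c_0)\,z_{k+h\chi}. \tag{11}$$
Let $S^\chi$ be the set of $k\in S_\ell$ with $k+h\chi\notin S_\ell$ for all $0<|h|\le R$. Applying (11) on $S^\chi$ gives $z(S_\ell)\le\sum_kX(k)z_k$, where
$$X(k)=1_{S_\ell\setminus S^\chi}(k)+\kappa^{-1}\sum_{h\ne0}\hat f(h/R)\,1_{S^\chi}(k-h\chi).$$

Distinct integers $h$ with $k-h\chi\in S^\chi$ are more than $R$ apart. The decay of $\hat f$ therefore gives $X(k)\le C_0$, an absolute constant. Fix $C_3\ge9C_0$.

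For $h\neq0$, the element $h\chi$ is uniform on a subgroup of index at most $|h|$. Thus $\mathbb P(k\pm h\chi\in S_\ell)\le|h|\varepsilon_\ell$, and $\mathbb EX(k)\le CR^2\varepsilon_\ell$.

Round $\ell$ supplies independent copies $X_1,\dots,X_{m_\ell}$. Let $S_{\ell+1}=\{k:\sum_iX_i(k)>2C_0\}$. Averaging over the copies,
$$z(S_\ell)\le\frac{2C_0}{m_\ell}z(\mathbb Z_N)+C_0\,z(S_{\ell+1}). \tag{12}$$
On $S_{\ell+1}$ we have $\sum_{i\ne i'}X_iX_{i'}\ge2C_0^2$. By independence and Markov's inequality,
$$\mathbb E[\varepsilon_{\ell+1}\mid\text{past}]\le Cm_\ell^2R_\ell^4\varepsilon_\ell^2=C\theta^{-4}(16C_3^6)^\ell\varepsilon_\ell^2 .$$
By Fact 4.1, with probability at least $1-\delta/4$ we have $\varepsilon_{\ell_*+1}\le1/(4N)$, so $S_{\ell_*+1}$ is empty. Iterating (12),
$$z(S)\le2\sum_{\ell\ge1}(C_0/C_3)^\ell\,z(\mathbb Z_N)\le\tfrac14z(\mathbb Z_N).\qquad∎$$

## Appendix C: Proof of Proposition 4.1 Condition 2

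Two lemmas are needed. The first gives a certificate that is accurate on average over the frequencies, and the second makes it accurate at all of them.

**Lemma C.1.** *Let $\lambda\ge1$. A Bernoulli set with parameter $1-e^{-2400\theta\lambda}$ supports a random tensor $\mathcal Y$ for which there is $\mathcal W$ with $P\mathcal W=0$, $\|\mathcal W\|\le1/2$ and*
$$\mathbb E\|\mathcal Y-\mathcal E-\mathcal W\|_F^2\le6n^2e^{-\lambda}.$$

**Lemma C.2.** *Fix $\mathcal F$ and $\zeta>0$ with $\|\mathcal F\|_F^2\le c\theta^4\delta\zeta^2$. With probability at least $1-\delta/4$, a Bernoulli$(\theta)$ set supports a tensor $\mathcal Y'$ with $\|\mathcal F-\mathcal Y'\|_{(\infty)}\le\zeta$.*

**Proof of Condition 2.** Take $\lambda=5\log L$ and $\zeta=1/(4L^2)$. For $C_2$ large, $\Omega_1$ can be coupled to contain independent copies of the two Bernoulli sets. For $C_1$ large, Markov's inequality shows that $\mathcal Y-\mathcal E-\mathcal W$ meets the hypothesis of Lemma C.2 except with probability $\delta/4$. Then $\mathcal Y-\mathcal Y'$ is the required tensor. ∎

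### Proof of Lemma C.1

**Step 1: blocks.** A *block* $B$ is a single entry, with scale $\sigma_B=\theta$, or a horizontal or lateral slice, with scale $\sigma_B=\sqrt\theta$. Each entry lies in three blocks, one of each kind. Put $x_B(\mathcal D)=\|\mathcal D_B\|_F/\sigma_B$ and $x(\mathcal D)=\max_Bx_B(\mathcal D)$. For every tensor $\mathcal H$ and block $B$,
$$x(\mathcal E)\le1,\qquad x(P\mathbf e_a)\le2,\qquad\sum_a\mathcal H_a^2\,x_B(P\mathbf e_a)^2\le2\theta\,x(\mathcal H)^2. \tag{13}$$

The first two bounds follow from incoherence, (2) and Cauchy–Schwarz. When $B$ is an entry, the third follows from (2) and the symmetry of $P$. When $B$ is the horizontal slice $i'$, the identity $P_kX=U_kU_k^*X(I-V_kV_k^*)+XV_kV_k^*$ gives
$$\|(P\mathbf e_{ijt})_B\|_F^2\le\operatorname{avg}_k|(U_kU_k^*)_{i'i}|^2+\theta1_{i=i'} .$$
The right side sums over $i$ to at most $2\theta$, and each horizontal slice of $\mathcal H$ has squared norm at most $\theta x(\mathcal H)^2$. Lateral slices are symmetric.

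**Step 2: the process.** Let $\gamma=1/200$. For a residual $\mathcal D$ put $y_B=\lambda x_B(\mathcal D)$ and $\bar y_a=\max_{B\ni a}y_B$. Define the clipped step $\mathcal H=\mathcal H(\mathcal D)$ by
$$\mathcal H_a=\frac\gamma\theta\cdot\frac{\mathcal D_a}{\max\{1,\bar y_a\}},\qquad\text{so that}\qquad x(\mathcal H)\le\frac\gamma{\theta\lambda},\quad|\mathcal H_a|\le\frac\gamma\lambda. \tag{14}$$

Give each entry an independent Poisson clock of rate one, and start from $\mathcal D=\mathcal E$, $\mathcal Y=0$. Between rings, $\dot{\mathcal D}=-P^\perp\mathcal H$. When clock $a$ rings, add $\mathcal H_a\mathbf e_a$ to $\mathcal Y$ and subtract $\mathcal H_aP\mathbf e_a$ from $\mathcal D$. Stop at time $s_*=12\theta\lambda/\gamma=2400\theta\lambda$. The entries whose clocks rang form the required Bernoulli set.

The map $\mathcal H$ is bounded and locally Lipschitz, and the number of rings has all exponential moments. So the process is well defined, and Dynkin's formula applies to the functions below. In terms of the martingale $\mathcal N=\mathcal Y-\int\mathcal H\,ds$, at all times
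$$\mathcal Y=\mathcal E-\mathcal D+P^\perp\mathcal N. \tag{15}$$

**Step 3: the residual.** Let
$$\Psi(\mathcal D)=\sum_B\sigma_B^2(\cosh y_B-1)=\lambda^2\sum_a\mathcal D_a^2\sum_{B\ni a}\frac{\cosh y_B-1}{y_B^2}.$$
Then $\Psi\ge\frac32\lambda^2\|\mathcal D\|_F^2$ and $\partial_a\Psi=\lambda^2\mathcal D_a\sum_{B\ni a}(\sinh y_B)/y_B$. The function $(\cosh y-1)/y^2$ is increasing, and $\cosh y-1\le\min\{1,y\}\sinh y$. Keeping only the largest $y_B$ at each entry,
$$\langle\nabla\Psi,\mathcal H\rangle\ge\frac{\gamma\lambda^2}\theta\sum_a\mathcal D_a^2\,\frac{\cosh\bar y_a-1}{\bar y_a^2}\ge\frac\gamma{3\theta}\Psi .$$

The generator applied to $\Psi$ equals
$$-\langle\nabla\Psi,\mathcal H\rangle+\sum_a\big[\Psi(\mathcal D-\mathcal H_aP\mathbf e_a)-\Psi(\mathcal D)+\mathcal H_a\langle\nabla\Psi,P\mathbf e_a\rangle\big].$$
The Hessian of $v\mapsto\cosh\|v\|$ is at most $(\cosh\|v\|)I$. By (13) and (14), a jump moves $\lambda\mathcal D_B/\sigma_B$ by at most $2\gamma$. Taylor's formula therefore bounds the sum over $a$ by
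$$\lambda^2\sum_B\sigma_B^2\cosh y_B\sum_a\mathcal H_a^2x_B(P\mathbf e_a)^2\le\frac{2\gamma^2}\theta\Psi+6\theta\lambda^2\|\mathcal H\|_F^2\le\frac{6\gamma^2}\theta\Psi .$$
Here we wrote $\cosh y_B=(\cosh y_B-1)+1$, using (13) for the first part and (2) for the second.

The generator is thus at most $-\gamma\Psi/(6\theta)$. Since $x(\mathcal E)\le1$ and $\|\mathcal E\|_F^2\le n$, we have $\Psi(\mathcal E)\le3n(\cosh\lambda-1)$. At time $s_*$ this gives
$$\mathbb E\|\mathcal D\|_F^2\le ne^{-\lambda}. \tag{16}$$

**Step 4: the noise.** Fix $k$, and let $A$ be the Hermitian dilation of $4\lambda\widehat N_k$, of size at most $2n$. A ring at $a$ adds to $A$ a matrix $X_a$ of norm at most $4\gamma\le1$. The matrix $\sum_aX_a^2$ is diagonal, with entries $16\lambda^2\|\mathcal H_B\|_F^2\le16\gamma^2/\theta$ indexed by the slices $B$. By the Golden–Thompson inequality, the generator applied to $\operatorname{tr}e^A$ is
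$$\sum_a\big[\operatorname{tr}e^{A+X_a}-\operatorname{tr}e^A-\operatorname{tr}(e^AX_a)\big]\le\sum_a\operatorname{tr}(e^AX_a^2)\le\frac{16\gamma^2}\theta\operatorname{tr}e^A .$$
At time $s_*$ we get $\mathbb E\exp(4\lambda\|\widehat N_k\|)\le2ne^{192\gamma\lambda}\le2ne^\lambda$. Since $y_+^2\le e^{4\lambda y}$,
$$\mathbb E\big(\|\widehat N_k\|-\tfrac12\big)_+^2\le2ne^{-\lambda}.$$

Define $\widehat W_k=P_k^\perp\widehat N_k/\max\{1,2\|\widehat N_k\|\}$. These slices are conjugate symmetric, so $\mathcal W$ is real. It satisfies $P\mathcal W=0$, $\|\mathcal W\|\le1/2$ and $\mathbb E\|P^\perp\mathcal N-\mathcal W\|_F^2\le2n^2e^{-\lambda}$. Combining this with (15) and (16) proves the lemma. ∎

### Proof of Lemma C.2

By scaling assume $\zeta=1$. Take independent Bernoulli sets with parameters $q_\ell=\theta2^{-\ell}$, $\ell\ge1$. Their union can be coupled to lie inside a Bernoulli$(\theta)$ set.

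Put $\mathcal F_1=\mathcal F$. Let $\mathcal Y_\ell$ be the restriction of $\mathcal F_\ell/q_\ell$ to the $\ell$th set, and let $\mathcal R_\ell=\mathcal F_\ell-\mathcal Y_\ell$. Form the real tensor $\mathcal F_{\ell+1}$ by keeping only those Fourier slices of $\mathcal R_\ell$ whose Frobenius norm exceeds $2^{-\ell}$. Write $\varepsilon_\ell=\|\mathcal F_\ell\|_F^2$.

Given the past, each Fourier slice of $\mathcal R_\ell$ is a sum of independent centered matrices with Frobenius norms at most $|(\mathcal F_\ell)_a|/q_\ell$. The fourth moment of its Frobenius norm is therefore at most $3q_\ell^{-4}\varepsilon_\ell^2$. Hence
$$\mathbb E[\varepsilon_{\ell+1}\mid\text{past}]\le4^\ell\cdot3q_\ell^{-4}\varepsilon_\ell^2=3\theta^{-4}64^\ell\varepsilon_\ell^2 .$$
By Fact 4.1, with probability at least $1-\delta/4$ the $\varepsilon_\ell$ decay doubly exponentially. A nonzero $\mathcal F_{\ell+1}$ has $\varepsilon_{\ell+1}\ge4^{-\ell}/N$, so $\mathcal F_\ell$ is eventually zero. Then $\mathcal Y'=\sum_\ell\mathcal Y_\ell$ satisfies
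$$\|\mathcal F-\mathcal Y'\|_{(\infty)}\le\sum_\ell\|\mathcal R_\ell-\mathcal F_{\ell+1}\|_{(\infty)}\le\sum_\ell2^{-\ell}=1.\qquad∎$$
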